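\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[nohead,margin=1.1in]{geometry}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\E{\mathbb{E}}

\title{On the Critical Smoothness Index of Stochastic Gradient Descent\\
under the Tangential Cone Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known convergence rates of stochastic gradient descent for nonlinear ill-posed problems under source conditions rest on a Lipschitz-type range invariance condition. We show that the tangential cone condition on the whole space, with any constant $\eta<1$, is enough. The method is order optimal for all H\"older indices below an explicit threshold, with constant or decaying step sizes and source elements of any size. For vanishing step sizes the threshold is $\cos\theta/(1+\cos\theta)$, where $\theta$ is an angle measuring the nonlinearity at the solution, and the rate holds in every moment. A counterexample shows that this threshold is exact for each $\theta\in(0,\pi/4)$. Consequently the critical index of the class defined by the cone condition is $\frac12-\Theta(\eta^2)$, and the rate $O(\sqrt\delta)$ can fail for every $\eta>0$, even for the Landweber method. We also give a local version with an \textit{a posteriori} stopping rule.

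\smallskip
\noindent{\bf Keywords}: stochastic gradient descent, nonlinear inverse problems, tangential cone condition, order optimality, saturation

\smallskip
\noindent{\bf AMS Subject Classifications}: 65J20, 65J22, 47J06
\end{abstract}

\section{Introduction}

Let $X$ and $Y$ be real Hilbert spaces, and consider the ill-posed system
\begin{equation}\label{eqn:sys}
  F_i(x)=y_i^\dag,\quad i=1,\ldots,n,
\end{equation}
with nonlinear maps $F_i:X\to Y$ and a solution $x^\dag$. We put $F=n^{-\frac12}(F_1,\ldots,F_n):X\to Y^n$ and $y^\dag=n^{-\frac12}(y_1^\dag,\ldots,y_n^\dag)$. The available data $y^\delta=n^{-\frac12}(y_1^\delta,\ldots,y_n^\delta)$ satisfy $\|y^\delta-y^\dag\|\le\delta$. Starting from $x_1^\delta=x_1$, stochastic gradient descent (SGD) computes
\begin{equation}\label{eqn:sgd}
  x_{k+1}^\delta=x_k^\delta-\gamma_kF_{i_k}'(x_k^\delta)^*(F_{i_k}(x_k^\delta)-y_{i_k}^\delta),
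\end{equation}
where the step sizes $\gamma_k>0$ are given and the indices $i_k$ are independent and uniform on $\{1,\ldots,n\}$. Each step uses a single equation, which is the attraction of the method when $n$ is large. For $n=1$ it is the Landweber method.

Since the work of Hanke, Neubauer and Scherzer \cite{HNS}, gradient methods for \eqref{eqn:sys} have been analyzed under two kinds of hypotheses; see also \cite{KNS,Jin24}. Convergence is derived from the tangential cone condition
\begin{equation}\label{eqn:tcc}
  \|F(x)-F(\tilde x)-F'(\tilde x)(x-\tilde x)\|\le\eta\|F(x)-F(\tilde x)\|,
\end{equation}
or from generalizations of it \cite{Kindermann}. Rates under the source condition $x^\dag-x_1=(F'(x^\dag)^*F'(x^\dag))^\nu w$ are derived from the further hypothesis
\begin{equation}\label{eqn:ri}
  F'(x)=R_xF'(x^\dag),\qquad \|R_x-I\|\le c_R\|x-x^\dag\|.
\end{equation}
In contrast, iteratively regularized Newton methods admit rates under cone-type conditions alone \cite{HohageWerner}.

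Jin, Zhou and Zou \cite{JZZ} developed this theory for SGD, building on the linear analysis in \cite{JinLu}. They assume \eqref{eqn:tcc} on $X$ with $\eta<\frac12$ and prove the regularizing property. For $\gamma_k=\gamma_1k^{-\alpha}$ and $\nu<\frac12$, their main rate theorem \cite[Theorem 2.2]{JZZ} gives, up to an \textit{a priori} stopping index,
\begin{equation}\label{eqn:old}
\begin{aligned}
  \E[\|x_k^\delta-x^\dag\|^2]&\le c\|w\|^2k^{-\min(2\nu(1-\alpha),\,\alpha-\epsilon)},\\
  \E[\|F'(x^\dag)(x_k^\delta-x^\dag)\|^2]&\le c\|w\|^2k^{-\min((1+2\nu)(1-\alpha),\,1-\epsilon)}.
\end{aligned}
\end{equation}
It requires \eqref{eqn:ri}, a stochastic version of \eqref{eqn:ri} that involves the law of the iterates, and smallness of both $\|w\|$ and $\gamma_1$. Order optimal rates for linear problems were obtained later, e.g., in \cite{JZZsat,JLZ,JPS}, and convergence for nonlinear problems under a batched discrepancy principle in \cite{RSW}. The strongest nonlinear result known to us is due to Q.~Jin \cite{Jin26}. It dispenses with the stochastic hypothesis and gives order optimal mean squared rates for stochastic mirror descent, under variational source conditions and with \textit{a posteriori} stopping. It still assumes a range invariance condition of the above kind.

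We ask what remains true without \eqref{eqn:ri}, and obtain the following answers.
\begin{itemize}
\item The conditions on $F$ and $\gamma_k$ used in \cite{JZZ} for mere convergence already imply the optimal rate $\delta^{2\nu/(2\nu+1)}$ for all $\nu$ below an explicit positive threshold (Theorem \ref{thm:ms}).
\item If $\gamma_k\to0$, or if each $F_i$ satisfies the cone condition, the threshold is governed by the nonlinearity at $x^\dag$, and the rate holds in all moments (Theorem \ref{thm:main}). Under \eqref{eqn:ri} the threshold is $\frac12$. Both estimates in \eqref{eqn:old} then hold without the caps $\alpha-\epsilon$ and $1-\epsilon$, the stochastic hypothesis or the smallness conditions (Corollary \ref{cor:ri}).
\item In the local setting, boundedness of $R_x$ can replace the Lipschitz estimate in \eqref{eqn:ri}, and the stopping rule can be \textit{a posteriori} (Theorem \ref{thm:local}).
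\item The threshold cannot be raised for vanishing step sizes (Theorem \ref{thm:sharp}).
\end{itemize}

Several ideas come from elsewhere. An auxiliary dual sequence is used in \cite{JLZ,Jin24,Jin26}. Our time-weighted energy with a moving low-frequency part is in the spirit of Fourier splitting \cite{Schonbek}. The passage to \textit{a posteriori} stopping is that of \cite{Jin26}. Prescribing the iterates first and fitting a problem to them is a familiar way to prove lower bounds in optimization \cite{CGT}. The main new ingredients are a Lyapunov function driven by a random clock, and a self-similar trajectory showing that it loses nothing in the exponent.

We write $K=F'(x^\dag)$, $B=K^*K$, $e_k=x_k^\delta-x^\dag$ and $t_k=\sum_{j<k}\gamma_j$. The symbol $\E_k$ denotes conditional expectation given $\mathcal F_k=\sigma(i_1,\ldots,i_{k-1})$. Constants $c>0$ may change from line to line and never depend on $k$ or $\delta$, and $a\asymp b$ means $c^{-1}b\le a\le cb$. Section \ref{sec:main} states the results. The upper bounds are proved in Sections \ref{sec:conv} and \ref{sec:rate} and the lower bound in Section \ref{sec:sharp}. Section \ref{sec:conc} lists what remains open, and two elementary estimates are placed in the appendix.

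\section{Main results and discussions}\label{sec:main}

\begin{assumption}\label{ass:F}
The maps $F_i$ are continuously Fr\'echet differentiable on $X$ with $\|F_i'(x)\|\le L$, and \eqref{eqn:tcc} holds for all $x,\tilde x\in X$ with some $\eta\in[0,1)$.
\end{assumption}

\begin{assumption}\label{ass:step}
We have $t_k\to\infty$, and the numbers $g_k=\frac{\gamma_kL^2}{2(1-\eta)}$ satisfy $\bar g:=\sup_kg_k<1$.
\end{assumption}

Both are implied by the hypotheses of the convergence theorem in \cite{JZZ}, where $\eta<\frac12$ and $\gamma_kL^2\le1$. We use the source condition in the form
\begin{equation}\label{eqn:source}
  \|\exp(-tB)e_1\|\le M(1+t)^{-\nu}\quad\mbox{for all }t\ge0,
\end{equation}
with $\nu,M>0$. If $x^\dag-x_1=B^\nu w$, it holds with $M=c\|w\|$. The associated stopping index is
\begin{equation*}
  k^*=\min\{k:\ 1+t_k\ge(M/\delta)^{\frac2{2\nu+1}}\},
\end{equation*}
with $k^*=\infty$ for $\delta=0$.

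Next we introduce the quantity that determines the threshold. Let $Z\subset Y^n$ be the closure of the range of $K$, and put
\begin{equation*}
  r(x)=F(x)-y^\dag,\qquad u(x)=K(x-x^\dag).
\end{equation*}
By Lemma \ref{lem:cone} below, there is a unique $q(x)\in Z$ with
\begin{equation*}
  K^*q(x)=F'(x)^*r(x).
\end{equation*}
For a linear problem $q=u$. In general the two vectors form an acute angle $\theta(x)$, and we set
\begin{equation*}
  D(x)=\frac{\|u(x)\|\|q(x)\|}{\langle u(x),q(x)\rangle}-1=\sec\theta(x)-1,\qquad
  \bar D=\sup_xD(x),\qquad D_*=\lim_{\rho\to0^+}\sup_{\|x-x^\dag\|\le\rho}D(x),
\end{equation*}
with $D(x)=0$ if $u(x)=0$. No new hypothesis is involved, since the same lemma gives
\begin{equation}\label{eqn:Deta}
  0\le D_*\le\bar D\le D_\eta:=\frac{\eta^2(3-\eta)^2}{2(1-\eta)^3}.
\end{equation}
With $g_*=\limsup_kg_k$, the global and the local threshold are
\begin{equation*}
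  \bar\nu=\Big(2+\frac{\bar D}{1-\bar g}\Big)^{-1},\qquad
  \nu_*=\Big(2+\frac{D_*}{1-g_*}\Big)^{-1},\qquad 0<\bar\nu\le\nu_*\le\tfrac12.
\end{equation*}

The first theorem bounds the error of SGD in terms of a linear regularization of the linearized problem.

\begin{theorem}\label{thm:ms}
Let Assumptions \ref{ass:F} and \ref{ass:step} hold, and let $0<\mu<\bar\nu$. Then for all $x_1\in X$, $k\ge1$ and $\delta\ge0$,
\begin{equation}\label{eqn:oracle}
  \E[\|e_k\|^2]\le c\big(\|(I+t_kB)^{-\mu}e_1\|^2+(1+t_k/n)^{-2\mu}\|e_1\|^2+t_k\delta^2\big),
\end{equation}
where $c$ depends only on $\mu$, $\eta$, $L$, $\bar g$ and $\bar D$. If \eqref{eqn:source} holds with $\nu<\bar\nu$ and $\delta>0$, then
$\E[\|e_{k^*}\|^2]\le c'M^{\frac2{2\nu+1}}\delta^{\frac{4\nu}{2\nu+1}}$, with $c'$ independent of $x_1$, $M$ and $\delta$.
\end{theorem}

\begin{remark}
By \eqref{eqn:basic} below, the solution set is $x^\dag+\mathcal N(K)$. If $x^\dag$ is the solution nearest to $x_1$, then $e_1\perp\mathcal N(K)$, and the first two terms in \eqref{eqn:oracle} tend to zero. Thus \eqref{eqn:oracle} also contains the regularizing property \cite[Theorem 2.1]{JZZ}, and it identifies the limit without a condition on the kernels of $F'(x)$.
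\end{remark}

Our main upper bound replaces $\bar\nu$ by $\nu_*$ and controls every moment.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:F} and \ref{ass:step} hold. Suppose that $\gamma_k\to0$, or that each $F_i$ satisfies \eqref{eqn:tcc}. If \eqref{eqn:source} holds with $\nu<\nu_*$, then for every $m\ge1$,
\begin{equation*}
  \E[\|e_k\|^{2m}]^{\frac1m}\le cM^2(1+t_k)^{-2\nu}\quad\mbox{for all }k\le k^*.
\end{equation*}
In particular, $\E[\|e_{k^*}\|^{2m}]^{\frac1{2m}}\le cM^{\frac1{2\nu+1}}\delta^{\frac{2\nu}{2\nu+1}}$ for $\delta>0$. The constant $c$ is independent of $x_1$ and is uniform for $M$ in bounded sets.
\end{theorem}

\begin{corollary}\label{cor:ri}
Let Assumptions \ref{ass:F} and \ref{ass:step} and condition \eqref{eqn:ri} hold, with $\gamma_k=\gamma_1k^{-\alpha}$ and $\alpha\in(0,1)$. If \eqref{eqn:source} holds with $\nu<\frac12$, then for all $k\le k^*$,
\begin{equation*}
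  \E[\|e_k\|^2]\le cM^2k^{-2\nu(1-\alpha)}\quad\mbox{and}\quad\E[\|Ke_k\|^2]\le cM^2k^{-(1+2\nu)(1-\alpha)},
\end{equation*}
with $c$ uniform for $M$ in bounded sets.
\end{corollary}

\begin{remark}
Assumption \ref{ass:F} covers linear measurements followed by a nonlinear detector response. Let $F_i(x)=\varphi\circ(A_ix)$, where $A_i:X\to L^2(0,1)$ is compact and linear, $\varphi\in C^1(\mathbb R)$ and $1\le\varphi'\le1+\eta$. Then \eqref{eqn:tcc} holds pointwise. The natural factor $R_x$ is multiplication by $\varphi'(A_ix)/\varphi'(A_ix^\dag)$. Its distance from $I$ is a supremum norm, which need not be small near $x^\dag$ if $A_i$ does not map into $L^\infty$.
\end{remark}

In many applications \eqref{eqn:tcc} is available only on a ball. We then assume boundedness of $R_x$, which in the global case is a consequence of \eqref{eqn:tcc}. We combine this setting with the loping strategy of \cite{HLS}, as in \cite{Jin26}. Suppose that $\|y_i^\delta-y_i^\dag\|\le\delta_i$ with $\delta_i>0$ and $\delta^2=n^{-1}\sum_i\delta_i^2$. The update \eqref{eqn:sgd} is skipped whenever
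\begin{equation}\label{eqn:dp}
  \|F_i(x_k^\delta)-y_i^\delta\|\le\tau\delta_i
\end{equation}
holds for $i=i_k$, and $k_\delta$ is the first index at which \eqref{eqn:dp} holds for all $i$. The iteration is stationary from $k_\delta$ on, so the verification procedure used in \cite{Jin26} returns the same point.

\begin{theorem}\label{thm:local}
Let $\mathcal U$ be a closed ball centered at $x^\dag$ and containing $x_1$. Suppose that on $\mathcal U$ each $F_i$ is continuously differentiable, has $\|F_i'(x)\|\le L$ and satisfies \eqref{eqn:tcc} with $\eta<1$, and that for some $\Lambda<\infty$,
\begin{equation*}
  \|F'(x)v\|\le\Lambda\|Kv\|\quad\mbox{for all }x\in\mathcal U,\ v\in X.
\end{equation*}
Let Assumption \ref{ass:step} hold and $\tau>\frac{1+\eta}{(1-\eta)(1-\bar g)}$. Then $\nu_*>0$, and $k_\delta<\infty$ almost surely. If \eqref{eqn:source} holds with $\nu<\nu_*$, then for every $m\ge1$,
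\begin{equation*}
  \E[\|e_{k_\delta}\|^{2m}]^{\frac1{2m}}\le cM^{\frac1{2\nu+1}}\delta^{\frac{2\nu}{2\nu+1}}.
\end{equation*}
If $F'(x)=R_xK$ with $\|R_x-I\|\to0$ as $x\to x^\dag$, however slowly, then $\nu_*=\frac12$.
\end{theorem}

The last theorem shows that the method does saturate below $\frac12$.

\begin{theorem}\label{thm:sharp}
Let $0<\eta<1$, $0<\theta<\arctan\eta$ and $\nu_\theta=\frac{\cos\theta}{1+\cos\theta}$. Let $n\ge1$, $L>0$ and step sizes obeying Assumption \ref{ass:step} be given. Then there are a problem \eqref{eqn:sys} and an initial guess $x_1$ with the following properties.
\begin{itemize}
\item[$\rm(i)$] Assumption \ref{ass:F} holds, each $F_i$ satisfies \eqref{eqn:tcc}, $K$ is compact and injective, and $D_*=\sec\theta-1$.
\item[$\rm(ii)$] $x^\dag-x_1$ lies in the range of $B^\nu$ for every $\nu>0$.
\item[$\rm(iii)$] For each $\delta\in(0,1]$ there are data with $\|y^\delta-y^\dag\|=\delta$ such that, on every sample path of \eqref{eqn:sgd},
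\begin{equation*}
  \inf_{k\ge1}\|x_k^\delta-x^\dag\|\ge c\,\delta^{\frac{2\nu_\theta}{2\nu_\theta+1}}.
\end{equation*}
\end{itemize}
\end{theorem}

\begin{remark}
If $\gamma_k\to0$, then $\nu_*=\nu_\theta$ in this example. Hence the optimal rate fails for every $\nu>\nu_*$, whatever the stopping rule. For vanishing step sizes, let $\nu_c(\eta)$ be the supremum of the indices for which SGD is order optimal on every problem satisfying Assumption \ref{ass:F}. Theorems \ref{thm:main} and \ref{thm:sharp} give
\begin{equation*}
  \frac1{2+D_\eta}\le\nu_c(\eta)\le\frac1{1+\sqrt{1+\eta^2}},
\end{equation*}
so $\frac12-\nu_c(\eta)\asymp\eta^2$ as $\eta\to0$. The case $n=1$ shows that \eqref{eqn:ri} cannot be replaced by \eqref{eqn:tcc} in the $O(\sqrt\delta)$ theorem for the Landweber method \cite{HNS}. Smallness of $w$ does not help, since the example can be rescaled by $F\mapsto\epsilon F(\cdot/\epsilon)$ and $x_1\mapsto\epsilon x_1$.
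\end{remark}

\section{Convergence in mean square}\label{sec:conv}

\subsection{Consequences of the cone condition}

Let $J:Z\to Y^n$ be the inclusion. Testing the cone condition at distant points shows that it contains a bounded form of range invariance.

\begin{lemma}\label{lem:cone}
Under Assumption \ref{ass:F}, there are operators $R_x:Z\to Y^n$ with $F'(x)=R_xK$, $\|R_x-J\|\le\frac{2\eta}{1-\eta}$ and $\|R_x\|\le\Lambda:=\frac{1+\eta}{1-\eta}$. At every $x$ we have $q=R_x^*r$ and
\begin{equation}\label{eqn:basic}
  (1-\eta)\|r\|\le\|u\|\le(1+\eta)\|r\|,\qquad\|q\|\le\Lambda\|r\|,\qquad\langle u,q\rangle\ge(1-\eta)\|r\|^2.
\end{equation}
Moreover, \eqref{eqn:Deta} holds.
\end{lemma}
\begin{proof}
Fix $x,v\in X$ and let $a_t=F(tv)/t$. Applying \eqref{eqn:tcc} to the pair $(tv,x)$ and dividing by $t$ gives
\begin{equation*}
  \|a_t-F'(x)v\|\le\eta\|a_t\|+O(t^{-1}),\quad t\to\infty.
\end{equation*}
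The same holds at $x^\dag$, whence $\limsup\|a_t\|\le\|Kv\|/(1-\eta)$. The two inequalities together yield $\|F'(x)v-Kv\|\le\frac{2\eta}{1-\eta}\|Kv\|$. Thus $R_xKv:=F'(x)v$ is well defined and extends to $Z$ with the stated bounds. Since $K^*$ is injective on $Z$, the vector $q=R_x^*r$ is the unique solution in $Z$ of $K^*q=F'(x)^*r$.

For the pairs $(x,x^\dag)$ and $(x^\dag,x)$, \eqref{eqn:tcc} reads $\|r-u\|\le\eta\|r\|$ and $\|r-R_xu\|\le\eta\|r\|$. As $\langle u,q\rangle=\langle R_xu,r\rangle$, this proves \eqref{eqn:basic}. Finally,
\begin{equation}\label{eqn:qu}
  q-u=(R_x-J)^*r+J^*(r-u)\quad\mbox{and}\quad 2D(x)\langle u,q\rangle\le\|q-u\|^2.
\end{equation}
The identity gives $\|q-u\|\le\frac{\eta(3-\eta)}{1-\eta}\|r\|$, and \eqref{eqn:Deta} follows.
\end{proof}

\subsection{A Lyapunov function with a random clock}

Let $r_k,u_k,q_k,R_k$ be the values of $r,u,q,R_x$ at $x_k^\delta$, and let $P_i$ be the orthogonal projection of $Y^n$ onto its $i$th factor. With $z_k=y^\delta-y^\dag$, the iteration \eqref{eqn:sgd} becomes
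\begin{equation}\label{eqn:xi}
  e_{k+1}=e_k-\gamma_kK^*\xi_k,\qquad\xi_k=nR_k^*P_{i_k}(r_k-z_k).
\end{equation}
In the proofs of Theorems \ref{thm:ms} and \ref{thm:main}, $z_k$ may be any $\mathcal F_k$-measurable vector with $\|z_k\|\le\delta$. This freedom is needed for Theorem \ref{thm:local}. Averaging over $i_k$, and using $\|nF'(x)^*P_iv\|\le\sqrt nL\|P_iv\|$, we get
\begin{equation}\label{eqn:ximom}
  \E_k[\xi_k]=q_k-R_k^*z_k,\quad\E_k[\|\xi_k\|^2]\le n\Lambda^2(\|r_k\|+\delta)^2,\quad\E_k[\|K^*\xi_k\|^2]\le L^2(\|r_k\|+\delta)^2.
\end{equation}

We split off the linear flow of the initial error. Put
\begin{equation*}
  d_k=\exp(-t_kB)e_1,\qquad\zeta_k=\frac1{\gamma_k}\int_{t_k}^{t_{k+1}}K\exp(-tB)e_1\,{\rm d}t,\qquad
  f_k=\delta^2+\|Kd_k\|^2+\frac{\|d_k\|^2}{n+t_k}.
\end{equation*}
Then $d_k-d_{k+1}=\gamma_kK^*\zeta_k$ and $\|\zeta_k\|\le\|Kd_k\|$. By induction,
\begin{equation}\label{eqn:p}
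  e_k=d_k+K^*p_k,\quad\mbox{where }p_1=0,\quad p_{k+1}=p_k-\gamma_k(\xi_k-\zeta_k).
\end{equation}
Let $\omega_k=\|q_k\|/\|u_k\|$, with $\omega_k=1$ if $u_k=0$. By \eqref{eqn:basic}, $\omega_k\asymp1$ with constants depending only on $\eta$ and $\Lambda$. For $c_0\ge1$ and $\mu\in(0,\frac12)$ define
\begin{equation*}
  s_1=c_0n,\qquad s_{k+1}=s_k+\gamma_k\omega_k,\qquad h_k=\frac{\gamma_k\omega_k}{s_k},\qquad V_k=\|e_k\|^2+\frac{\mu}{s_k}\|p_k\|^2.
\end{equation*}
The clock $s_k$ is random, but $s_{k+1}=s_k(1+h_k)$ is $\mathcal F_k$-measurable, and $s_k\asymp s_1+t_k$ on every path. All our upper bounds rest on the following inequality.

\begin{prop}\label{prop:drift}
Let $\mu\in(0,\frac12)$ and $\epsilon\in(0,1)$. There are $c_0$ and $c$, depending only on $\mu,\epsilon,\eta,\Lambda$ and $L$, such that $h_k\le\frac12-\mu$ and
\begin{equation*}
  \E_k[V_{k+1}]\le(1-2\mu h_k)V_k-2\gamma_k\Big(1-g_k-\frac{\mu D(x_k^\delta)}{1-2\mu}-\epsilon\Big)\langle u_k,q_k\rangle+c\gamma_kf_k
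\end{equation*}
for all $k\ge1$.
\end{prop}
\begin{proof}
We drop the index $k$. The constants $c$ in this proof do not depend on $c_0$ or $n$. Since $\gamma<2/L^2$, we have $h\le c/c_0$, so $h\le\frac12-\mu$ for large $c_0$. By \eqref{eqn:xi}--\eqref{eqn:p},
\begin{align*}
  \E_k[\|e_{k+1}\|^2]&\le\|e\|^2-2\gamma\langle u,q\rangle+2\gamma\Lambda\delta\|u\|+\gamma^2L^2(\|r\|+\delta)^2,\\
  \E_k[\|p_{k+1}\|^2]&=\|p\|^2-2\gamma\langle p,q-R^*z-\zeta\rangle+\gamma^2\E_k[\|\xi-\zeta\|^2].
\end{align*}
From \eqref{eqn:p} we have $\|e\|^2=\langle p,u+Kd\rangle+\|d\|^2$, and therefore
\begin{equation*}
  \|e\|^2=(1-2\mu h)\|e\|^2+\frac{2\mu\gamma\omega}{s}\big(\langle p,u+Kd\rangle+\|d\|^2\big).
\end{equation*}
Also $(1+h)^{-1}\le1-h+h^2=(1-2\mu h)-h(1-2\mu-h)$. These relations combine to
\begin{equation}\label{eqn:split}
  \E_k[V_{k+1}]\le(1-2\mu h)V-2\gamma\langle u,q\rangle+\mu\gamma\,{\rm I}+\gamma\,{\rm II},
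\end{equation}
where, with $b=\omega Kd+(hq+R^*z+\zeta)/(1+h)$,
\begin{align*}
  {\rm I}&=2\langle p/s,\omega u-q+b\rangle-\omega(1-2\mu-h)\|p/s\|^2,\\
  {\rm II}&=2\Lambda\delta\|u\|+\gamma L^2(\|r\|+\delta)^2+\frac{2\mu\omega}s\|d\|^2+\frac{\mu\gamma}s\E_k[\|\xi-\zeta\|^2].
\end{align*}
The choice of $\omega$ gives the identity
\begin{equation*}
  \|\omega u-q\|^2=2\omega(\|u\|\|q\|-\langle u,q\rangle)=2\omega D\langle u,q\rangle.
\end{equation*}
Furthermore $\|\omega u-q\|\le c\|r\|$ and $\|b\|\le c(h\|r\|+f^{\frac12})$. Maximizing ${\rm I}$ over $p$, we obtain
\begin{equation*}
  {\rm I}\le\frac{\|\omega u-q+b\|^2}{\omega(1-2\mu-h)}\le\frac{2D}{1-2\mu}\langle u,q\rangle+c\big(c_0^{-1}\|r\|^2+\|r\|f^{\frac12}+f\big).
\end{equation*}
By \eqref{eqn:basic}, $\gamma L^2\|r\|^2\le2g_k\langle u,q\rangle$. With \eqref{eqn:ximom} and $n/s\le c_0^{-1}$, this gives
\begin{equation*}
  {\rm II}\le2g_k\langle u,q\rangle+c\big(c_0^{-1}\|r\|^2+\|r\|f^{\frac12}+f\big).
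\end{equation*}
For large $c_0$, Young's inequality and \eqref{eqn:basic} bound the sum of the two remainders by $2\epsilon\langle u,q\rangle+cf$. Inserting this into \eqref{eqn:split} proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ms}]
The condition $\mu<\bar\nu$ means $1-\bar g-\mu\bar D/(1-2\mu)>0$. For small $\epsilon$, the term containing $\langle u_k,q_k\rangle$ in Proposition \ref{prop:drift} can therefore be discarded. Multiply by $s_{k+1}^{2\mu}$ and use $(1+h)^{2\mu}(1-2\mu h)\le1$. Taking expectations, summing, and recalling $s_k\asymp n+t_k$, we find
\begin{equation*}
  (n+t_k)^{2\mu}\E[\|e_k\|^2]\le c\,\E[s_k^{2\mu}V_k]\le cn^{2\mu}\|e_1\|^2+c\sum_{j<k}\gamma_j(n+t_j)^{2\mu}f_j.
\end{equation*}
The term $\delta^2$ in $f_j$ contributes at most $c(n+t_k)^{2\mu}t_k\delta^2$. For the other two terms, integrate the bound of Lemma \ref{lem:sum} against the spectral measure of $B$ at $e_1$. This proves \eqref{eqn:oracle}.

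Under \eqref{eqn:source}, take $\mu\in(\nu,\bar\nu)$. The formula $(I+tB)^{-\mu}=\Gamma(\mu)^{-1}\int_0^\infty s^{\mu-1}\exp(-s)\exp(-stB)\,{\rm d}s$ gives $\|(I+tB)^{-\mu}e_1\|\le cM(1+t)^{-\nu}$. Hence $\E[\|e_k\|^2]\le c(M^2(1+t_k)^{-2\nu}+t_k\delta^2)$, and it remains to insert $k=k^*$.
\end{proof}

\section{Convergence rates up to the local threshold}\label{sec:rate}

To replace $\bar D$ by $D_*$, we must show that late excursions away from $x^\dag$ are very unlikely. We first bound all moments at some positive rate, and then use this bound to reach the full rate.

\subsection{Recursion on the moments}

Let the hypotheses of Theorem \ref{thm:main} hold. Constants may now depend on $n$, $m$ and the step sizes, so that $s_k\asymp1+t_k$ and $h_k\asymp\gamma_k/(1+t_k)$. In this subsection they do not depend on $M$ or $x_1$. By \eqref{eqn:source}, the bound $\|K\exp(-tB/2)\|\le c(1+t)^{-\frac12}$ and the definition of $k^*$,
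\begin{equation}\label{eqn:f}
  f_k\le cM^2(1+t_k)^{-1-2\nu}\quad\mbox{for }k<k^*.
\end{equation}

\begin{lemma}\label{lem:mom}
Let $0<\sigma\le\nu$ and $\sigma<\mu<\frac12$. Suppose that $\Omega\subset X$, $\epsilon\in(0,1)$ and $k_0$ satisfy
\begin{equation}\label{eqn:good}
  1-g_k-\frac{\mu D(x)}{1-2\mu}\ge2\epsilon\quad\mbox{for all }x\in\Omega,\ k\ge k_0.
\end{equation}
With $V_k$ as in Proposition \ref{prop:drift}, put $U_k=1+M^{-2}s_k^{2\sigma}V_k$. Then $U_1\le c$, and $U_{k+1}\le cU_k$ for $k<k^*$. For every integer $m\ge2$ there are $a>0$ and $k_1$, independent of $\delta$, $M$ and $x_1$, such that
\begin{equation}\label{eqn:mom}
  \E_k[U_{k+1}^m]\le\Big(1-\frac{a\gamma_k}{1+t_k}\Big)U_k^m+\frac{c\gamma_k}{1+t_k}+c\gamma_kU_k^m\mathbf 1_{\{x_k^\delta\notin\Omega\}},\quad k_1\le k<k^*.
\end{equation}
\end{lemma}
\begin{proof}
The bound on $U_1$ follows from $\|e_1\|\le M$. Fix $k<k^*$, drop the index, and set
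\begin{equation*}
  W=M^{-2}s^{2\sigma},\qquad\varrho=\gamma W\|r\|^2,\qquad\Delta=U_{k+1}-U.
\end{equation*}
By \eqref{eqn:f}, $\|r\|\le c\|e\|$ and the definition of $U$,
\begin{equation}\label{eqn:scaled}
  \gamma Wf\le ch,\qquad\varrho\le c\gamma U,\qquad\gamma W\|p/s\|^2\le chU.
\end{equation}
Since $(1+h)^{2\sigma}(1-2\mu h)\le1-2(\mu-\sigma)h$ and $D$ is bounded, Proposition \ref{prop:drift}, \eqref{eqn:basic} and \eqref{eqn:good} give a constant $a_0>0$ with
\begin{equation}\label{eqn:mean}
  \E_k[\Delta]\le-a_0(\varrho+hU)+ch+c\gamma U\mathbf 1_{\{x_k^\delta\notin\Omega\}},\quad k\ge k_0.
\end{equation}

Next we bound $\Delta$ on each path. Let $G=nF'(x_k^\delta)^*P_{i_k}r$ be the stochastic gradient for exact data, and let $\Delta'=W(\|e-\gamma G\|^2-\|e\|^2)$. Both $\|F'(x_k^\delta)e\|$ and $\|G\|$ are at most $c\|r\|$, and $e_{k+1}=e-\gamma G+\gamma nF'(x_k^\delta)^*P_{i_k}z$. Hence $|\Delta'|\le c\varrho$ and, by \eqref{eqn:scaled},
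\begin{align*}
  W\big|\|e_{k+1}\|^2-\|e-\gamma G\|^2\big|&\le c\gamma W(\delta\|r\|+\delta^2)\le c(\sqrt{h\varrho}+h),\\
  \frac Ws\big|\|p_{k+1}\|^2-\|p\|^2\big|&\le\frac{c\gamma W}s\big(\|p\|(\|r\|+f^{\frac12})+\gamma(\|r\|^2+f)\big)
  \le c\sqrt{hU(\varrho+h)}+ch(\varrho+h).
\end{align*}
Replacing $s$ by $s_{k+1}$ changes the weights $s^{2\sigma}$ and $s^{2\sigma-1}$ by factors in $[1-h,1+h]$. Using $U\ge1$ and $\varrho\le cU$, we conclude that
\begin{equation}\label{eqn:jump}
  |\Delta-\Delta'|\le c(\sqrt{h\varrho U}+hU)\le c\sqrt h\,U,\qquad|\Delta|\le c(\varrho+hU)\le cU.
\end{equation}
In particular $U_{k+1}\le cU$, and Taylor's formula gives
\begin{equation}\label{eqn:taylor}
  U_{k+1}^m\le U^m+mU^{m-1}\Delta+c_1U^{m-2}(\varrho+hU)^2
\end{equation}
for some constant $c_1$. Fix $\kappa\in(0,\frac12)$ with $2c_1\kappa\le a_0$, and take $k_1\ge k_0$ so large that $h_k\le\kappa$ for $k\ge k_1$. We distinguish two $\mathcal F_k$-measurable cases.

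Suppose first that $\varrho\le\kappa U$. Then the last term of \eqref{eqn:taylor} is at most $a_0U^{m-1}(\varrho+hU)$. As $m\ge2$, \eqref{eqn:mean} yields
\begin{equation*}
  \E_k[U_{k+1}^m]\le(1-a_0h)U^m+chU^{m-1}+c\gamma U^m\mathbf 1_{\{x_k^\delta\notin\Omega\}}.
\end{equation*}
Young's inequality bounds $cU^{m-1}$ by $\frac{a_0}2U^m$ plus a constant, and \eqref{eqn:mom} follows.

Suppose now that $\varrho>\kappa U$. If $\gamma_k\to0$, then \eqref{eqn:scaled} excludes this case once $k_1$ is large. Otherwise each $F_i$ satisfies \eqref{eqn:tcc}, so that
\begin{equation*}
  \Delta'\le-2(1-\eta)(1-\bar g)\gamma W\|F_{i_k}(x_k^\delta)-y_{i_k}^\dag\|^2.
\end{equation*}
The average of $\|F_i(x_k^\delta)-y_i^\dag\|^2$ over $i$ is $\|r\|^2$. Hence $\Delta'\le0$ for every value of $i_k$, and $\Delta'\le-\kappa'U$ for at least one value, where $\kappa'=2(1-\eta)(1-\bar g)\kappa\in(0,1)$. By \eqref{eqn:jump},
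\begin{equation*}
  \E_k[U_{k+1}^m]\le\Big(\frac{n-1}n(1+c\sqrt h)^m+\frac1n(1-\kappa'+c\sqrt h)^m\Big)U^m.
\end{equation*}
As $h\to0$ the factor tends to a number less than one. It is thus at most $1-h$ if $k_1$ is large, and \eqref{eqn:mom} holds in this case too.
\end{proof}

\subsection{Proofs of the rates}

\begin{proof}[Proof of Theorem \ref{thm:main}]
It suffices to treat integers $m\ge2$. First choose $\mu_0\in(0,\bar\nu)$ and $0<\sigma_0<\min(\nu,\mu_0)$. Then \eqref{eqn:good} holds with $\mu=\mu_0$ and $\Omega=X$. Denote the corresponding sequence by $\widetilde U_k$. The last term in \eqref{eqn:mom} is absent, and we may assume $a\gamma_k\le1$. Induction gives $\E[\widetilde U_k^m]\le\max(\E[\widetilde U_{k_1}^m],c/a)$ for $k_1\le k\le k^*$. The earlier indices are covered by $\widetilde U_{k+1}\le c\widetilde U_k$. Thus every moment of $\widetilde U_k$ is bounded uniformly in $k\le k^*$.

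Now choose $\sigma=\nu$ and $\mu\in(\nu,\nu_*)$. By the definitions of $D_*$ and $g_*$, \eqref{eqn:good} holds for some $\epsilon$, some $k_0$ and a ball $\Omega=\{x:\|x-x^\dag\|\le\rho\}$. The vectors $e_k$ and $p_k$ are the same in both stages, and both clocks are comparable to $1+t_k$. So for every integer $N\ge1$,
\begin{equation*}
  U_k\le c(1+t_k)^{2\nu}\widetilde U_k,\qquad
  \mathbf 1_{\{x_k^\delta\notin\Omega\}}\le\frac{\|e_k\|^{2N}}{\rho^{2N}}\le cM^{2N}(1+t_k)^{-2\sigma_0N}\widetilde U_k^N.
\end{equation*}
Take $N$ with $2\sigma_0N\ge2\nu m+1$. The first stage, applied to the moment of order $m+N$, gives
\begin{equation*}
  \E[U_k^m\mathbf 1_{\{x_k^\delta\notin\Omega\}}]\le cM^{2N}(1+t_k)^{-1}.
\end{equation*}
After taking expectations, the last term in \eqref{eqn:mom} has the same form as the second. The same induction bounds $\E[U_k^m]$ for $k\le k^*$, and the theorem follows from $\|e_k\|^2\le cM^2(1+t_k)^{-2\nu}U_k$.
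\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ri}]
The restriction to $Z$ of the operator in \eqref{eqn:ri} is the operator $R_x$ of Lemma \ref{lem:cone}. From \eqref{eqn:qu} and
\begin{equation}\label{eqn:ru}
  r(x)-u(x)=\int_0^1(R_{x^\dag+t(x-x^\dag)}-J)u(x)\,{\rm d}t
\end{equation}
we get $\|q-u\|\le c\|x-x^\dag\|\|u\|$. Thus $D_*=0$ and $\nu_*=\frac12$. Since $1+t_k\asymp k^{1-\alpha}$, the first estimate follows from Theorem \ref{thm:main}.

For the second, let $b_j=\E[\|u_j\|^2]^{\frac12}$ and $\beta_j=M(1+t_j)^{-\nu-\frac12}$, so that $\delta\le\beta_j$ for $j<k^*$. With $z=y^\delta-y^\dag$, write
\begin{equation*}
  e_{j+1}=(I-\gamma_jB)e_j+\gamma_j(K^*z-K^*v_j-N_j),
\end{equation*}
where $v_j=q_j-u_j-(R_j-J)^*z$ and $N_j=K^*(\xi_j-\E_j[\xi_j])$. Let $j<k^*$. The $N_j$ are martingale differences, and $\E[\|N_j\|^2]\le c(b_j+\beta_j)^2$ by \eqref{eqn:ximom}. Moreover $\|v_j\|\le c\|e_j\|(\|u_j\|+\delta)$. On the event $\{\|e_j\|>M(1+t_j)^{-\nu/2}\}$ this is at most $c\|e_j\|^2$. By Theorem \ref{thm:main} with large $m$ and Markov's inequality, this event contributes at most $c_\ell M^4(1+t_j)^{-\ell}$ to $\E[\|v_j\|^2]$, for every $\ell$. Consequently
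\begin{equation*}
  \E[\|v_j\|^2]^{\frac12}\le c(1+t_j)^{-\frac\nu2}(b_j+\beta_j).
\end{equation*}
Let $k\le k^*$ and $l=\lceil k/2\rceil$, with $k\ge2$ so large that $\gamma_lL^2\le1$. Put $\Pi_j=\prod_{i=j}^{k-1}(I-\gamma_iB)$. For $l\le j<k$ we have $\gamma_k\le\gamma_j\le2\gamma_k$ and $\beta_j\le c\beta_k$. Spectral calculus gives
\begin{equation*}
  \|K\Pi_l\|^2\le\frac c{1+t_k},\quad
  \|K\Pi_{j+1}K^*\|+\|K\Pi_{j+1}\|^2\le\frac c{\gamma_k(k-j)},\quad
  \Big\|\sum_{j=l}^{k-1}\gamma_jK\Pi_{j+1}K^*\Big\|\le1,
\end{equation*}
the last because the sum telescopes. Unrolling the recursion from $l$ to $k$ and using the orthogonality of martingale differences, we obtain
\begin{equation*}
  b_k\le c\beta_k+c\big((1+t_k)^{-\frac\nu2}\ln k+(\gamma_k\ln k)^{\frac12}\big)\max_{l\le j<k}(b_j+\beta_j).
\end{equation*}
The factor in front of the maximum tends to zero. Hence $b_k/\beta_k\le c+\frac12\max_{j<k}b_j/\beta_j$ beyond a fixed index, while $b_k\le cM\le c\beta_k$ up to that index. Induction gives $b_k\le c\beta_k$ for all $k\le k^*$.
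\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
Suppose that $x_k^\delta\in\mathcal U$ and that $a:=\|F_{i_k}(x_k^\delta)-y_{i_k}^\delta\|>\tau\delta_{i_k}$. The cone condition gives
\begin{equation*}
  \langle F_{i_k}'(x_k^\delta)e_k,F_{i_k}(x_k^\delta)-y_{i_k}^\delta\rangle\ge(1-\eta)a^2-(1+\eta)\delta_{i_k}a.
\end{equation*}
By the choice of $\tau$, it follows that
\begin{equation*}
  \|e_{k+1}\|^2-\|e_k\|^2\le-2\gamma_ka\big((1-\eta)(1-\bar g)a-(1+\eta)\delta_{i_k}\big)\le-c\gamma_k\min_i\delta_i^2.
\end{equation*}
So $\|e_k\|$ is nonincreasing and the iterates stay in $\mathcal U$. While $k<k_\delta$, an update occurs with conditional probability at least $1/n$. Therefore $\sum_k\gamma_k\mathbb P(k<k_\delta)<\infty$, and $k_\delta<\infty$ almost surely. As observed in \cite{Jin26}, monotonicity and stationarity after $k_\delta$ imply $\|e_{k_\delta}\|\le\|e_k\|$ for every $k$.

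On $\mathcal U$, the map $F$ satisfies \eqref{eqn:tcc}, and $R_xKv:=F'(x)v$ defines operators on $Z$ of norm at most $\Lambda$. Hence \eqref{eqn:basic} and \eqref{eqn:qu} hold there, $D\le\Lambda\frac{1+\eta}{1-\eta}$, and $\nu_*>0$. The loping iteration has the form \eqref{eqn:xi}: the $i$th component of $z_k$ is $n^{-\frac12}(F_i(x_k^\delta)-y_i^\dag)$ if \eqref{eqn:dp} holds, and $n^{-\frac12}(y_i^\delta-y_i^\dag)$ otherwise. This vector is $\mathcal F_k$-measurable, and $\|z_k\|\le(\tau+1)\delta$.

The proof of Theorem \ref{thm:main} uses only the bounds on $F_i'$ and $R_x$ at the iterates, and the cone conditions between the iterates and $x^\dag$. It therefore applies with $\mathcal U$ in place of $X$ and $(\tau+1)\delta$ in place of $\delta$. The rate follows from $\|e_{k_\delta}\|\le\|e_{k^*}\|$. Finally, if $\|R_x-J\|\to0$ as $x\to x^\dag$, then \eqref{eqn:qu} and \eqref{eqn:ru} give $D_*=0$.
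\end{proof}

\section{Sharpness of the threshold}\label{sec:sharp}

We prescribe a slowly converging trajectory, and then perturb a linear operator near its points so that the iteration follows it. The symbols $p_k,u_k,q_k,s_k$ are defined anew here, in roles similar to those of Section \ref{sec:conv}.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
\emph{Step 1: the trajectory.}
Let $a=1-2\nu_\theta\in(0,1)$, so that $\frac{1-a}{1+a}=\cos\theta$. Put $\lambda_j=L^2/(9j)$, and note that $\gamma_k\lambda_j<1$. On $\ell^2$ let $T={\rm diag}(\lambda_j^{1/2})$ and $A=T^2$, and define
\begin{equation*}
  P(s)=s^a\big(j^{-\frac{1+a}2}\exp(-s\lambda_j)\big)_{j\ge1},\qquad I_m(s)=\langle A^mP(s),P(s)\rangle.
\end{equation*}
Then $P'=\frac asP-AP$. By Lemma \ref{lem:gamma}, $I_m\asymp s^{a-m}$ and $sI_{m+1}/I_m\to(m+a)/2$ as $s\to\infty$. Hence
\begin{equation}\label{eqn:angle}
  \frac{\|P'\|^2}{\|AP\|^2}=1-\frac{2aI_1}{sI_2}+\frac{a^2I_0}{s^2I_2}\to1,\qquad
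  \frac{\langle AP,-P'\rangle}{\|AP\|^2}=1-\frac{aI_1}{sI_2}\to\cos\theta.
\end{equation}
In addition, $\|AP\|\asymp s^{\frac a2-1}$, $\|P''\|=O(s^{\frac a2-2})$ and $\|TP'\|+\|TAP\|=O(s^{\frac{a-3}2})$. For a large $s_1$, set
\begin{equation*}
  s_k=s_1+t_k\sec\theta,\quad p_k=P(s_k),\quad u_k=Ap_k,\quad q_k=\frac{p_k-p_{k+1}}{\gamma_k},\quad
  \hat u_k=\frac{u_k}{\|u_k\|},\quad v_k=\frac{q_k-u_k}{\|u_k\|}.
\end{equation*}
The vector $q_k$ is the average of $-\sec\theta\,P'$ over $[s_k,s_{k+1}]$, an interval of bounded length. So \eqref{eqn:angle} and the bounds after it imply the following. Given $\epsilon\in(0,\frac12)$, we can choose $s_1$ and numbers $\epsilon_k\in(0,\epsilon]$ with $\epsilon_k\to0$ such that
\begin{equation}\label{eqn:v}
  |\langle v_k,\hat u_k\rangle|+\big|\|v_k\|-\tan\theta\big|+\|Tv_k\|<\epsilon_k\quad\mbox{for all }k\ge1.
\end{equation}
Now truncate $p_1$ to finitely many coordinates, and redefine $u_1,q_1,\hat u_1,v_1$ accordingly. If enough coordinates are kept, \eqref{eqn:v} persists. By the estimate for $I_1$,
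\begin{equation}\label{eqn:slow}
  \|Tp_k\|\asymp(1+t_k)^{-\nu_\theta}.
\end{equation}

\emph{Step 2: the operator.}
The points $u_k$ are nonzero and tend to zero. They are distinct, because the ratio of their first two coordinates is strictly monotone in $k$. So there are radii $0<\rho_k\le\epsilon_k\|u_k\|$ such that the balls of radius $2\rho_k$ about the $u_k$ are pairwise disjoint. Let $O_k$ be the open ball of radius $\rho_k$ about $u_k$. Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$ and $\chi=0$ on $[\frac12,\infty)$, and put
\begin{equation*}
  \phi_k(u)=\chi\Big(\frac{\|u-u_k\|^2}{\rho_k^2}\Big)\,\kappa_k\tanh\frac{\langle v_k,u-u_k\rangle}{\kappa_k}.
\end{equation*}
This smooth function is supported in $O_k$, with $\phi_k(u_k)=0$ and $\nabla\phi_k(u_k)=v_k$. Since $0\le\tanh'\le1$, a sufficiently small $\kappa_k>0$ ensures that for all $u$,
\begin{equation}\label{eqn:bump}
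  |\phi_k(u)|\le\epsilon_k\rho_k\quad\mbox{and}\quad\min_{0\le\beta\le1}\|\nabla\phi_k(u)-\beta v_k\|\le\epsilon_k.
\end{equation}
Take $X=Y=\ell^2\times\ell^2$, $x^\dag=0$, $y^\dag=0$ and
\begin{equation*}
  \Phi(u)=u+\sum_{k\ge1}\phi_k(u)\hat u_k,\qquad F_i(x,x')=(\Phi(Tx),Tx'),\quad i=1,\ldots,n.
\end{equation*}
The sum is locally finite away from zero. On $O_k$ we have $\|\Phi(u)-u\|\le2\epsilon_k^2\|u\|$, so $\Phi$ is differentiable at zero with $\Phi'(0)=I$. By \eqref{eqn:v} and \eqref{eqn:bump}, $\|\Phi'\|\le3$ everywhere, and on $O_k$,
\begin{equation*}
  \|(\Phi'(u)-I)T\|=\|T\nabla\phi_k(u)\|\le(1+\|T\|)\epsilon_k.
\end{equation*}
Hence $F_i'$ is continuous on all of $X$, and $\|F_i'\|\le3\|T\|=L$. The operator $K$ is compact and injective, and $B={\rm diag}(A,A)$.

\emph{Step 3: the cone condition.}
It suffices to verify \eqref{eqn:tcc} for $\Phi$. Let $u,\tilde u\in\ell^2$ and $h=u-\tilde u$. If neither point lies in one of the balls $O_k$, the linearization error is zero. Otherwise choose $k$ with $\tilde u\in O_k$ or, if there is none, with $u\in O_k$. At most one $l\ne k$ has $\phi_l(u)\ne0$. For such an $l$ we have $\tilde u\in O_k$, so $\|h\|\ge\rho_l$ and $|\phi_l(u)|\le\epsilon\|h\|$. By the mean value theorem and \eqref{eqn:bump}, there are $\beta,\beta'\in[0,1]$ such that, with $H=h+\beta\langle v_k,h\rangle\hat u_k$,
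\begin{equation*}
  \|\Phi(u)-\Phi(\tilde u)-H\|\le2\epsilon\|h\|,\qquad\|\Phi'(\tilde u)h-h-\beta'\langle v_k,h\rangle\hat u_k\|\le\epsilon\|h\|.
\end{equation*}
From $\langle v_k,H\rangle=\langle v_k,h\rangle(1+\beta\langle v_k,\hat u_k\rangle)$ and \eqref{eqn:v}, we get $|\langle v_k,h\rangle|\le\frac{\tan\theta+\epsilon}{1-\epsilon}\|H\|$, and thus $\|h\|\le4\|H\|$. For $\epsilon<\frac18$ it follows that
\begin{equation*}
  \|\Phi(u)-\Phi(\tilde u)-\Phi'(\tilde u)h\|\le|\langle v_k,h\rangle|+3\epsilon\|h\|
  \le\frac1{1-8\epsilon}\Big(\frac{\tan\theta+\epsilon}{1-\epsilon}+12\epsilon\Big)\|\Phi(u)-\Phi(\tilde u)\|.
\end{equation*}
As $\tan\theta<\eta$, we can fix $\epsilon$ at the outset so that the factor is at most $\eta$.

\emph{Step 4: the value of $D_*$.}
Identify $Y$ with $Z$ by the isometry $y\mapsto n^{-\frac12}(y,\ldots,y)$. At $(x,x')$, the vectors that define $D$ are then $u=(Tx,Tx')$ and $q=(\Phi'(Tx)^*\Phi(Tx),Tx')$. They coincide unless $Tx\in O_k$ for some $k$. In that case
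\begin{equation}\label{eqn:qex}
  \Phi'(Tx)^*\Phi(Tx)=\Phi(Tx)+\langle\hat u_k,\Phi(Tx)\rangle\nabla\phi_k(Tx)=Tx+\beta\|u_k\|v_k+O(\epsilon_k\|u_k\|)
\end{equation}
with some $\beta\in[0,1]$. By \eqref{eqn:v}, $\langle q-u,u\rangle=O(\epsilon_k)\|u\|^2$ and $\|q-u\|\le(\tan\theta+O(\epsilon_k))\|u\|$. Thus $D\le\sec\theta-1+O(\epsilon_k)$, and equality holds up to $O(\epsilon_k)$ at the points $(Tp_k,0)$, which tend to zero. Only large $k$ occur near the origin, so $D_*=\sec\theta-1$. This proves (i).

\emph{Step 5: the iterates.}
Let $x_1=(Tp_1,0)$. It is a finite combination of eigenvectors of $B$, which proves (ii). Given $\delta\in(0,1]$, let $j=\lceil\delta^{-2/(2\nu_\theta+1)}\rceil$, let $\psi_j$ be the $j$th unit vector of $\ell^2$, and take $y_i^\delta=(0,\delta\psi_j)$ for all $i$. The first identity in \eqref{eqn:qex} gives $\Phi'(u_k)^*\Phi(u_k)=u_k+\|u_k\|v_k=q_k$. By induction, whichever indices are drawn,
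\begin{equation*}
  x_k^\delta=\Big(Tp_k,\ \delta\lambda_j^{-\frac12}\Big(1-\prod_{l<k}(1-\gamma_l\lambda_j)\Big)\psi_j\Big).
\end{equation*}
If $t_k\le j$, the first component has norm at least $cj^{-\nu_\theta}$, by \eqref{eqn:slow}. If $t_k>j$, the product is at most $\exp(-\lambda_1)$, so the second component has norm at least $c\delta\sqrt j$. Both bounds are at least $c\delta^{2\nu_\theta/(2\nu_\theta+1)}$, which proves (iii).
\end{proof}

\section{Concluding remarks}\label{sec:conc}

Under the global tangential cone condition alone, SGD is order optimal up to a critical smoothness index, and it can saturate there. For vanishing step sizes this index is determined by an angle at the solution. The role of the classical condition \eqref{eqn:ri}, for $\nu<\frac12$, is to make that angle zero.

Some questions are not settled here. The upper bounds exclude the endpoint $\nu=\nu_*$. In particular, they do not contain the results of \cite{Jin26} for the benchmark source condition or for Banach spaces. For step sizes that do not vanish, we do not know whether the factor $1-g_*$ in the threshold is necessary. Finally, our bounds place $\frac12-\nu_c(\eta)$ between $(\frac18+o(1))\eta^2$ and $(\frac98+o(1))\eta^2$, and the exact constant is open.

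\appendix
\section{Auxiliary estimates}

\begin{lemma}\label{lem:sum}
Let Assumption \ref{ass:step} hold, $\mu\in(0,\frac12)$ and $0\le\lambda\le L^2$. Then, with $c$ depending only on $\mu$ and $L$,
\begin{equation*}
  \sum_{j<k}\gamma_j\Big(\frac{n+t_j}{n+t_k}\Big)^{2\mu}\Big(\lambda+\frac1{n+t_j}\Big)\exp(-2\lambda t_j)
  \le c\big((1+t_k/n)^{-2\mu}+(1+\lambda t_k)^{-2\mu}\big).
\end{equation*}
\end{lemma}
\begin{proof}
Let $\psi(t)=(n+t)^{2\mu}(\lambda+(n+t)^{-1})\exp(-2\lambda t)$. Since $\gamma_j<2/L^2$, we have $\psi(t_j)\le c\psi(t)$ on $[t_j,t_{j+1}]$. The inequalities $(n+t)^{2\mu}\le n^{2\mu}+t^{2\mu}$ and $1+\lambda t\le\exp(\lambda t)$ give
\begin{equation*}
  \psi(t)\le n^{2\mu}\lambda\exp(-2\lambda t)+t^{2\mu-1}\exp(-\lambda t).
\end{equation*}
Hence $\sum_{j<k}\gamma_j\psi(t_j)\le c\int_0^{t_k}\psi\,{\rm d}t\le c(n^{2\mu}+\min(t_k,\lambda^{-1})^{2\mu})$. Dividing by $(n+t_k)^{2\mu}$ proves the claim.
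\end{proof}

\begin{lemma}\label{lem:gamma}
For each integer $m\ge0$, the function $I_m$ of Section \ref{sec:sharp} satisfies
\begin{equation*}
  I_m(s)=(2\lambda_1)^{-a}\,2^{-m}\,\Gamma(m+a)\,s^{a-m}(1+O(s^{-1})),\quad s\to\infty.
\end{equation*}
\end{lemma}
\begin{proof}
We have $I_m(s)=s^{2a}\lambda_1^m\sum_{j\ge1}\psi(j)$ with $\psi(t)=t^{-1-a-m}\exp(-2s\lambda_1/t)$. The function $\psi$ is unimodal on $(0,\infty)$, so the sum differs from $\int_0^\infty\psi\,{\rm d}t=\Gamma(m+a)(2s\lambda_1)^{-m-a}$ by at most $2\max\psi=O(s^{-1-a-m})$.
\end{proof}

\end{document}
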